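# STRICT PREDERIVATIVES OF STRONGLY COMPACTLY LIPSCHITZIAN MAPPINGS

Claude

*Autonomous unpublished manuscript*

A mapping from a separable Banach space into any Banach space is shown to be strongly compactly Lipschitzian at a point if and only if it has, at that point, a strict prederivative which is a bounded fan with compact values. This equivalence fails on every nonseparable Hilbert space, for every infinite dimensional target. For separable infinite dimensional targets we characterise the domain spaces on which it holds.

## 0. INTRODUCTION

Jourani and Thibault [10] proved that the approximate subdifferential obeys the rule

$$(1)\qquad \partial_A(f\circ F)(\bar x)\subset\bigcup_{y^*\in\partial_Af(F(\bar x))}\partial_A(y^*\circ F)(\bar x)$$

when $F\colon X\to Y$ is strongly compactly Lipschitzian at $\bar x$ and $f$ is Lipschitz near $F(\bar x)$. Ioffe [9] had obtained (1) for mappings having a strict prederivative with compact values. The strongly compactly Lipschitzian mappings are presented in [10] as a larger class, but no mapping separating the two classes is given. We ask whether one exists.

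Both hypotheses provide compact sets $A(h)$ such that

$$(2)\qquad F(x+h)-F(x)\in A(h)+o(\|h\|)B_Y\qquad(x\to\bar x,\ h\to0).$$

The definition of a prederivative is not recalled in [10]. If $A$ need only be positively homogeneous, it is obtained at once by rescaling the multifunction in Definition 1.2 below. We take $A$ to be a *bounded fan*, the substitute for a linear operator in Ioffe's calculus [8]. The question is then whether (2) can be achieved with

$$(3)\qquad A(h+h')\subset A(h)+A(h').$$

The cluster sets of the difference quotients of $F$ satisfy (3), but they may fail (2), which is uniform in the direction of $h$.

The answer depends on $X$.

- If $X$ is separable, or an $\ell_1$-sum of separable spaces, the two classes coincide for every $Y$ (Theorem 2.3). No approximation property is needed.
- If $X$ is $\ell_p$ $(1\le p<\infty)$ or $c_0$, the fan can even be generated by a set of linear operators which is compact in the strong operator topology (Theorem 2.4).
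- If $Y$ is separable and infinite dimensional, the classes coincide exactly when $X$ has a property of Sobczyk type (Proposition 3.3).
- If $Y$ is infinite dimensional, the classes differ when $X$ is a nonseparable Hilbert space, a nonseparable $L_p(\mu)$ with $1<p<\infty$, a nonseparable $c_0(\Gamma)$, or a uniformly Gâteaux smooth space of density greater than $\aleph_1$ (Theorem 3.5 and Corollary 3.6).

The closest earlier work we know is that of Glover and Ralph [6] on first order approximations of this kind, and that of Thibault [13], who gave equivalent descriptions of the compactly Lipschitzian mappings of [12]. That class is defined one direction at a time, and an example in Section 3 shows that it is strictly wider whenever $X$ and $Y$ are both infinite dimensional. We know of no earlier result deciding the question above.

Several ideas come from linear theory. The scalar model for Section 2 is Veech's proof of Sobczyk's theorem [14], and Theorem 2.4 was suggested by Arveson's distance formula [1]. Lemma 3.4 uses a counting argument of the kind found in [15]. Weak-star null sequences are used to separate notions of differentiability in [3]; see also [2] for Lipschitz test functions.

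## 1. Preliminaries

All spaces are real Banach spaces, $B_X$ is the closed unit ball of $X$, and compactness refers to the norm topology unless another is named. For a bounded set $S\subset Y$ put

$$\chi(S)=\inf\{r>0: S\subset D+rB_Y\text{ for some finite }D\subset Y\}.$$

Then $\chi(\overline{\rm co}\,S)=\chi(S)$, and $\chi(S)=0$ exactly when $S$ is relatively compact. If $\chi(S)<r$, then $S$ contains a finite $2r$-net of itself.

DEFINITION 1.1: [8] A multifunction $A\colon X\rightrightarrows Y$ with nonempty closed convex values is a *fan with bound $c$* if, for all $h,h'\in X$ and $t>0$,

$$A(th)=tA(h),\qquad A(h+h')\subset{\rm cl}\,(A(h)+A(h')),\qquad A(h)\subset c\|h\|B_Y.$$

We call it a *compact fan* if its values are also compact. It is a *strict prederivative* of $F$ at $\bar x$ if

$$F(x+h)-F(x)\in A(h)+r(x,h)\|h\|B_Y$$

for $(x,h)$ near $(\bar x,0)$, where $r(x,h)\to0$ as $(x,h)\to(\bar x,0)$.

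We write $s_A(y^*,h)=\sup\langle y^*,A(h)\rangle$. By separation, the second condition on a fan means that each $s_A(y^*,\cdot)$ is subadditive. A fan with bound $c$ is $c$-Lipschitz for the Hausdorff distance.

DEFINITION 1.2: [10] A mapping $F\colon X\to Y$ is *strongly compactly Lipschitzian* at $\bar x$ if there are $\mu>0$, an upper semicontinuous multifunction $R$ with nonempty compact values and $R(0)=\{0\}$, and a function $r\ge0$ tending to $0$ at $(\bar x,0)$, such that

$$t^{-1}(F(x+th)-F(x))\in R(h)+\|h\|\,r(x,th)B_Y$$

whenever $\|h\|\le\mu$, $\|x-\bar x\|\le\mu$ and $0<t<\mu$.

Such a mapping is Lipschitz near $\bar x$ [10, Proposition 2.2]. If a compact fan $A$ is a strict prederivative of $F$ at $\bar x$, then Definition 1.2 holds with $R=A$.

Let $U_\delta$ be the open ball with centre $\bar x$ and radius $\delta$. When $F$ is Lipschitz on $U_\delta$ with constant $k>0$, put

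$$Q_\delta(h)=\overline{\rm co}\,\{t^{-1}(F(x+th)-F(x)): t>0,\ x,x+th\in U_\delta\},\qquad \kappa(\delta)=\sup_{\|h\|\le1}\chi(Q_\delta(h)).$$

These sets shrink as $\delta$ decreases, and $Q_\delta(-h)=-Q_\delta(h)$.

**Lemma 1.3.**

(1) *$Q_\delta$ is a fan with bound $k$.*

(2) *A compact fan $A$ is a strict prederivative of $F$ at $\bar x$ if and only if for each $\varepsilon>0$ there is $\delta>0$ with $Q_\delta(h)\subset A(h)+\varepsilon\|h\|B_Y$ for all $h$.*

(3) *Let $t,\eta>0$, let $x,x+th\in U_\delta$, and let $V$ be a finite dimensional subspace containing $h$. There is a linear map $T_0\colon V\to Y$ with $T_0v\in Q_\delta(v)$ for all $v\in V$ and*
$$\|T_0h-t^{-1}(F(x+th)-F(x))\|\le\eta.$$

PROOF: (1) Only subadditivity needs proof. The quotient over a segment $[x,x+t(h+h')]\subset U_\delta$ is the mean of the quotients over $N$ equal subsegments. For large $N$, the point $z+(t/N)h$ lies in $U_\delta$ for every $z$ in the segment. Each of the $N$ quotients then belongs to $Q_\delta(h)+Q_\delta(h')$, which is convex.

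(2) Necessity holds because $A(h)+\varepsilon\|h\|B_Y$ is closed and convex. Sufficiency holds because $F(x+h)-F(x)\in Q_\delta(h)$ when $x,x+h\in U_\delta$.

(3) Let $\rho$ be a smooth probability density on $V$ supported near $0$, and put $G(z)=\int_VF(x+z+w)\rho(w)\,dw$. This map is $C^1$ on a neighbourhood of $[0,th]$ in $V$. Its difference quotients in a direction $v$ are averages of elements of $Q_\delta(v)$, so $G'(z)v\in Q_\delta(v)$. Take $T_0=\int_0^1G'(sth)\,ds$. Then $T_0h=t^{-1}(G(th)-G(0))$, and the estimate holds when the support of $\rho$ is small enough. ∎

**Proposition 1.4.** *A mapping $F$ is strongly compactly Lipschitzian at $\bar x$ if and only if it is Lipschitz near $\bar x$ and $\kappa(\delta)\to0$ as $\delta\downarrow0$.*

PROOF: Suppose Definition 1.2 holds and let $\varepsilon>0$. For small $\delta$ we have $Q_\delta(h)\subset\overline{\rm co}\,R(h)+\varepsilon\mu B_Y$ whenever $\|h\|=\mu$. Hence $\kappa(\delta)\le\varepsilon$.

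Conversely, let $k$ be a Lipschitz constant near $\bar x$. Choose $\delta_n\downarrow0$, with $F$ being $k$-Lipschitz on $U_{\delta_1}$, such that

$$(1.1)\qquad \kappa(\delta_n)<2^{-n},\quad\text{and write }Q^n=Q_{\delta_n}\qquad(n\ge1).$$

Fix $n$. On the unit sphere take a locally finite continuous partition of unity $(\theta_\alpha)$, with $\theta_\alpha$ vanishing at distance more than $2^{-n}$ from a unit vector $h_\alpha$. Let $D_\alpha$ be the convex hull of a finite $2^{1-n}$-net contained in $Q^n(h_\alpha)$. Then $R_n(h)=\sum_\alpha\theta_\alpha(h)D_\alpha$ is a compact subset of $kB_Y$ which depends continuously on $h$ for the Hausdorff distance. Since $Q^n(h)$ is convex, its Hausdorff distance from $R_n(h)$ is at most $\varepsilon_n=(k+2)2^{-n}$.

For $l\ge n$ we have $Q^l(h)\subset Q^n(h)$, and so $R_l(h)\subset R_n(h)+2\varepsilon_nB_Y$. Therefore $R(h)={\rm cl}\bigcup_lR_l(h)$ is the uniform limit of $R_1(h)\cup\dots\cup R_n(h)$. It is thus compact valued, continuous and bounded on the sphere. Extend it by positive homogeneity, with $R(0)=\{0\}$. The extension is upper semicontinuous, and

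$$d(F(x+h)-F(x),R(h))\le\varepsilon_n\|h\|\qquad(x,x+h\in U_{\delta_n}).$$

This gives Definition 1.2. ∎

REMARK. For $F$ Lipschitz near $\bar x$, the weaker condition that $\chi(Q_\delta(h))\to0$ for each fixed $h$ says that the quotients $t_j^{-1}(F(x_j+t_jh)-F(x_j))$ have a convergent subsequence whenever $x_j\to\bar x$ and $t_j\downarrow0$. This is the strict Lipschitz property of [11], which is equivalent to being compactly Lipschitzian [13].

Section 3 uses the following two known results.

**Theorem 1.5.** (Josefson and Nissenzweig; see [4, Chapter XII]) *The dual of an infinite dimensional Banach space contains a weak-star null sequence of unit vectors.*

We call $X$ a *UG-space* if it has an equivalent uniformly Gâteaux smooth norm $|\cdot|$, that is, one for which

$$\lim_{t\downarrow0}\ \sup_{|x|=1}t^{-1}(|x+th|+|x-th|-2)=0\qquad\text{for each }h\in X.$$

Separable spaces, superreflexive spaces and $c_0(\Gamma)$ are examples. UG-spaces are subspaces of weakly compactly generated spaces [5], and so have the following structure.

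**Theorem 1.6.** ([5]; [7, Chapters 5 and 6]) *Let $X$ be a nonseparable UG-space, and let $\lambda$ be the first ordinal of cardinality ${\rm dens}\,X$.*

(1) *There is a biorthogonal system $(e_\gamma,e_\gamma^*)$ whose vectors span a dense subspace of $X$.*

(2) *Each infinite dimensional closed subspace lies in a complemented subspace of the same density.*

(3) *There are norm one projections $(P_\alpha)_{\omega\le\alpha\le\lambda}$ such that $P_\alpha P_\beta=P_{\min(\alpha,\beta)}$, $P_\lambda=I$, ${\rm dens}\,P_\alpha X\le|\alpha|$, and $\alpha\mapsto P_\alpha h$ is continuous for each $h$.*

## 2. The main result

Let $a=(a_m)_{m\ge0}$ be a nonincreasing sequence with limit $0$, and let $0=b_0\le b_1\le\cdots$ be bounded. Summation by parts gives

$$(2.1)\qquad [a,b]:=\sum_{m\ge1}(a_{m-1}-a_m)b_m=\sum_{m\ge1}a_{m-1}(b_m-b_{m-1}).$$

In particular $[a,b]$ is additive and monotone in $a$. The first expression will give compactness and the second subadditivity.

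**Lemma 2.1.**

(1) *Let $a_0\ge a_1\ge\cdots$ be continuous seminorms on $X$ tending pointwise to $0$. Let $C_1\subset C_2\subset\cdots$ be nonempty compact absolutely convex subsets of a ball of $Y$. Then*
$$A(h)=\sum_{m\ge1}(a_{m-1}(h)-a_m(h))\,C_m$$
*is a compact fan.*

(2) *Let $\{0\}=E_0\subset E_1\subset\cdots$ be finite dimensional subspaces with dense union in a Banach space $E$, and let $b$ be as in (2.1). If $s$ is a continuous sublinear function on $E$ with $s\le b_m\|\cdot\|$ on each $E_m$, then*
$$s(h)\le6\,[(d(h,E_m))_m,\,b]\qquad(h\in E).$$

PROOF: (1) The coefficients are nonnegative with sum $a_0(h)$. So $A(h)$ is a continuous affine image of the compact convex set $\prod_mC_m$, and $A$ is bounded and positively homogeneous. With $b_m=\sup\langle y^*,C_m\rangle$, formula (2.1) gives

$$s_A(y^*,h)=\sum_{m\ge1}(b_m-b_{m-1})\,a_{m-1}(h).$$

This is a sum of seminorms in $h$.

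(2) We may suppose $\|h\|=1$. Put $a_m=d(h,E_m)$ and $m(t)=\min\{m:a_m\le t\}$, and let $m_j=m(2^{-j})$. Choose $u_j\in E_{m_j}$ with $\|h-u_j\|\le2^{-j}$, where $u_0=0$. Then $h=\sum_{j\ge1}(u_j-u_{j-1})$. The $j$-th term lies in $E_{m_j}$ and has norm at most $3\cdot2^{-j}$. Since $m(t)\ge m_j$ for $2^{-j-1}<t\le2^{-j}$, we obtain

$$s(h)\le3\sum_{j\ge1}2^{-j}b_{m_j}\le6\int_0^1b_{m(t)}\,dt=6[a,b].\qquad∎$$

In the rest of this section $k$ and $Q^n$ are as in (1.1).

**Lemma 2.2.** *Let $F$ be strongly compactly Lipschitzian at $\bar x$, and let $E_1\subset E_2\subset\cdots$ be finite dimensional subspaces of $X$. There are compact absolutely convex sets $C_1\subset C_2\subset\dots\subset kB_Y$ such that*

$$(2.2)\qquad Q^n(h)\subset\|h\|\,(C_m+2^{1-n}B_Y)\qquad(m,n\ge1,\ h\in E_m).$$

PROOF: The ball $B_{E_m}$ is compact and $Q^n$ is Lipschitz, so $\chi(Q^n(B_{E_m}))\le\kappa(\delta_n)<2^{-n}$. Let $D_{n,m}$ be a finite $2^{1-n}$-net contained in $Q^n(B_{E_m})$. Let $C_m$ be the closed absolutely convex hull of $\bigcup\{D_{n,l}:n\ge1,\ l\le m\}$.

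For each $n$, all but finitely many points of this union lie in $Q^n(B_{E_m})$. Hence the union is relatively compact, and $C_m$ is compact. The other properties hold by construction. ∎

**Theorem 2.3.** *Let $X$ be separable, or an $\ell_1$-sum of any family of separable spaces, and let $Y$ be any Banach space. For $F\colon X\to Y$ the following assertions are equivalent:*

(i) *$F$ is strongly compactly Lipschitzian at $\bar x$;*

(ii) *some compact fan is a strict prederivative of $F$ at $\bar x$.*

*If they hold and $F$ is $k$-Lipschitz near $\bar x$, the fan can be chosen with bound $6k$.*

PROOF: We have already noted that (ii) implies (i). Assume (i), and let $E$ be a closed separable subspace of $X$. Choose finite dimensional subspaces $\{0\}=E_0\subset E_1\subset\cdots$ with dense union in $E$. With $C_m$ from Lemma 2.2, put

$$A_E(h)=6\sum_{m\ge1}\big(d(h,E_{m-1})-d(h,E_m)\big)\,C_m\qquad(h\in E).$$

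By Lemma 2.1(1) this is a compact fan on $E$, and it has bound $6k$.

Fix $n$ and $y^*\in Y^*$. By (2.2), Lemma 2.1(2) applies to $s=s_{Q^n}(y^*,\cdot)$ with $b_m=\sup\langle y^*,C_m\rangle+2^{1-n}\|y^*\|$ for $m\ge1$. It gives

$$(2.3)\qquad s_{Q^n}(y^*,h)\le s_{A_E}(y^*,h)+12\cdot2^{-n}\|y^*\|\,\|h\|\qquad(h\in E).$$

By separation, $Q^n(h)\subset A_E(h)+12\cdot2^{-n}\|h\|B_Y$. If $X$ is separable, take $E=X$ and apply Lemma 1.3(2).

If $X$ is the $\ell_1$-sum of separable spaces $X_\alpha$, put $A(h)=\sum_\alpha A_{X_\alpha}(h_\alpha)$. This series of compact convex sets converges absolutely and defines a compact fan with bound $6k$. The constants in (2.3) do not depend on $E$. Summing over $\alpha$ therefore gives (2.3) for $A$ on all of $X$, and we conclude as before. ∎

On the classical sequence spaces, and so on separable Hilbert space, linear operators suffice.

**Theorem 2.4.** *Let $X$ be $\ell_p$ $(1\le p<\infty)$ or $c_0$, let $Y$ be any Banach space, and let $F\colon X\to Y$ be strongly compactly Lipschitzian at $\bar x$. There is a bounded convex set $\mathcal A$ of linear operators from $X$ to $Y$, compact in the strong operator topology, such that $h\mapsto\mathcal Ah$ is a strict prederivative of $F$ at $\bar x$.*

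PROOF: Let $(e_m)$ be the usual basis and $P_m$ the coordinate projection onto $E_m={\rm span}\{e_1,\dots,e_m\}$, with $P_0=0$. With $C_m$ from Lemma 2.2, put

$$\mathcal A=\{T:\ \|T\|\le8k+4,\ Te_m\in8C_m\text{ for all }m\}.$$

This set is convex, and it is compact in the strong operator topology by Tychonoff's theorem.

Let $\|h\|=1$ and $y=t^{-1}(F(x+th)-F(x))$, where $t>0$ and $x,x+th\in U_{\delta_n}$. It suffices to find $T\in\mathcal A$ with

$$(2.4)\qquad \|Th-y\|\le(8n+k+1)2^{-n}.$$

Let $m_j$ be the least $m$ with $\|h-P_mh\|\le2^{-j}$, and put $h_j=(P_{m_j}-P_{m_{j-1}})h$. Then $\|h_j\|\le2^{1-j}$. Let $J$ be the set of $j\in\{1,\dots,n\}$ with $m_j>m_{j-1}$.

For $j\in J$ put $\Lambda_j=\{m_j,\dots,m_{j+1}\}$. We have $\|h-P_{m_j-1}h\|>2^{-j}$ and $\|h-P_{m_{j+1}}h\|\le2^{-j-1}$, so the restriction of $h$ to $\Lambda_j$ has norm greater than $2^{-j-1}$. Choose $x_j^*$ supported on $\Lambda_j$ with $\langle x_j^*,h\rangle=1$ and $\|x_j^*\|\le2^{j+1}$. Thus $\|x_j^*\|\,\|h_j\|\le4$.

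The $h_j$ have disjoint supports, and each integer belongs to at most two of the sets $\Lambda_j$, $j\in J$. From the form of the norm it follows that the operator

$$Sv=\sum_{j\in J}\langle x_j^*,v\rangle h_j$$

has norm at most $8$. Moreover $Sh=P_{m_n}h$.

Take $T_0$ from Lemma 1.3(3), with $V=E_{m_n}+\mathbb Rh$ and $\eta=2^{-n}$. Then $\|T_0\|\le k$. By (2.2) there are $y_j\in\|h_j\|C_{m_j}$ with $\|y_j-T_0h_j\|\le2^{1-n}\|h_j\|$. Put $Tv=\sum_{j\in J}\langle x_j^*,v\rangle y_j$. Then

$$\|T-T_0S\|\le8n2^{-n}\le4.$$

This gives $\|T\|\le8k+4$ and, since $\|Sh-h\|\le2^{-n}$, also (2.4).

Finally, at most two indices $j$ contribute to $Te_m$. Each has $m_j\le m$, so its contribution lies in $4C_m$. Hence $T\in\mathcal A$. ∎

## 3. The nonseparable case

DEFINITION 3.1: An *array* on $X$ is a family of seminorms $p_{n,i}\le\|\cdot\|$ $(n,i\ge1)$ which is nonincreasing in each index. It is *small* if

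$$\sup_{\|h\|\le1}\ \lim_{i\to\infty}p_{n,i}(h)\longrightarrow0\qquad(n\to\infty).$$

The space $X$ has *property $(\Sigma)$* if for each small array there are continuous seminorms $q_1\ge q_2\ge\cdots$ tending pointwise to $0$, and positive numbers $\varepsilon_n\to0$, such that

$$p_{n,i}\le q_i+\varepsilon_n\|\cdot\|\qquad\text{for all }n,i.$$

When $Y$ is infinite dimensional, we use Theorem 1.5 to fix a weak-star null sequence of unit vectors $y_i^*\in Y^*$, and points $y_i\in B_Y$ with $\langle y_i^*,y_i\rangle\ge1/2$.

**Lemma 3.2.** *Let $X\ne\{0\}$ and let $Y$ be infinite dimensional. For each array on $X$ there is a $2$-Lipschitz mapping $F\colon X\to Y$ such that, for $\bar x=0$, $\delta=2^{1-n}$ and all $h$,*

$$(3.1)\qquad \{p_{n,i}(h)y_i:i\ge1\}\subset Q_\delta(h)\subset2\,\overline{\rm co}\,\{\pm\max(p_{n,i}(h),\|h\|/n)\,y_i:i\ge1\}.$$

PROOF: Fix a unit vector $v$. Put $x_{n,i}=2^{-n}(1+2^{-i})v$ and $r_{n,i}=2^{-n-i-3}$. The balls $B(x_{n,i},r_{n,i})$ are pairwise disjoint, and those with first index $n$ lie in $\{2^{-n}<\|x\|<2^{1-n}\}$. Define

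$$\varphi_{n,i}(x)=\min\{p_{n,i}(x-x_{n,i}),\ n^{-1}(r_{n,i}-\|x-x_{n,i}\|)^+\},\qquad F(x)=\sum_{n,i}\varphi_{n,i}(x)\,y_i.$$

Near $x_{n,i}$ we have $F(x)=p_{n,i}(x-x_{n,i})y_i$, which gives the first inclusion. Next,

$$|\varphi_{l,i}(x+th)-\varphi_{l,i}(x)|\le t\max(p_{l,i}(h),\|h\|/l),$$

and at most two pairs $(l,i)$ contribute to $F(x+th)-F(x)$. So $F$ is $2$-Lipschitz. If $x,x+th\in U_\delta$, these pairs have $l\ge n$, which gives the second inclusion. ∎

EXAMPLE: Let $X$ and $Y$ both be infinite dimensional. Take a weak-star null sequence of unit vectors $x_l^*\in X^*$, and put $p_{n,i}(h)=\sup_{l\ge n}|\langle x_l^*,h\rangle|$. By (3.1), $Q_\delta(h)$ shrinks to $\{0\}$ for each $h$, so $F$ is compactly Lipschitzian at $0$. Testing with the $y_i^*$ shows that $\chi(\{y_i:i\ge1\})\ge1/2$. Hence $\kappa(\delta)\ge1/2$ for all $\delta$, and $F$ is not strongly compactly Lipschitzian at $0$.

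**Proposition 3.3.** *Let $Y$ be infinite dimensional and consider the assertions:*

(i) *every mapping $X\to Y$ which is strongly compactly Lipschitzian at a point has a compact fan as a strict prederivative there;*

(ii) *$X$ has property $(\Sigma)$.*

*Then (i) implies (ii). If $Y$ is separable, they are equivalent.*

PROOF: (i) $\to$ (ii): We may suppose $X\ne\{0\}$. Given a small array, take $F$ from Lemma 3.2. By (3.1),

$$\chi(Q_{2^{1-n}}(h))\le2\max\big(\lim_ip_{n,i}(h),\ \|h\|/n\big).$$

So $F$ is strongly compactly Lipschitzian at $0$ by Proposition 1.4. By (i) and Lemma 1.3(2), there are a compact fan $A$ and positive numbers $\eta_n\to0$ with $Q_{2^{1-n}}(h)\subset A(h)+\eta_n\|h\|B_Y$. Put

$$q_i(h)=2\sup\{|\langle y_j^*,y\rangle|: j\ge i,\ y\in A(h)\cup A(-h)\}.$$

These are continuous seminorms because $A$ is a bounded fan. They decrease pointwise to $0$ because its values are compact. Applying $y_i^*$ to the first inclusion of (3.1) gives $p_{n,i}\le q_i+2\eta_n\|\cdot\|$.

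(ii) $\to$ (i): Let $\{0\}=G_0\subset G_1\subset\cdots$ be finite dimensional subspaces with dense union in $Y$. Let $F$ be strongly compactly Lipschitzian at $\bar x$, with $k$ and $Q^n$ as in (1.1). The seminorms

$$p_{n,m}(h)=k^{-1}\sup\{d(y,G_m):y\in Q^n(h)\}$$

form a small array, since $\lim_mp_{n,m}(h)\le k^{-1}\chi(Q^n(h))$. Take $q_m$ and $\varepsilon_n$ from $(\Sigma)$. Put $a_m=kq_m$ for $m\ge1$ and $a_0=\max(a_1,k\|\cdot\|)$. By Lemma 2.1(1),

$$A(h)=24\sum_{m\ge1}(a_{m-1}(h)-a_m(h))\,B_{G_m}$$

is a compact fan.

Let $h\ne0$, $y\in Q^n(h)$ and $\eta=k\varepsilon_n\|h\|$. Then $d(y,G_m)\le a_m(h)+\eta$ for all $m\ge0$. Let $l$ be the least index with $d(y,G_l)\le2\eta$, and choose $y'\in G_l$ with $\|y-y'\|\le2\eta$. For $m<l$ we have $d(y,G_m)>2\eta$, and hence

$$d(y',G_m)\le2d(y,G_m)\le4a_m(h).$$

For $m\ge l$ we have $d(y',G_m)=0$.

Apply Lemma 2.1(2) in $Y$ to $s=y^*$, with $b_m=\|y^*|_{G_m}\|$. By the monotonicity of (2.1) we get $\langle y^*,y'\rangle\le s_A(y^*,h)$ for every $y^*$. So $y'\in A(h)$. Thus $Q^n(h)\subset A(h)+2k\varepsilon_n\|h\|B_Y$, and Lemma 1.3(2) applies. ∎

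The next lemma supplies the obstruction to $(\Sigma)$.

**Lemma 3.4.** *Let $Z$ be a nonseparable UG-space, with any equivalent norm, and let $M\ge1$. There are seminorms $p_i\le\|\cdot\|$ on $Z$ such that:*

(1) *$\limsup_ip_i(h)\le\|h\|/M$ for all $h$;*

(2) *no pointwise null sequence of seminorms $(q_i)$ satisfies $p_i\le q_i+\frac13\|\cdot\|$ for all $i$.*

PROOF: Take a system $(e_\gamma,e_\gamma^*)$ as in Theorem 1.6(1), normalised so that $\|e_\gamma^*\|=1$. It is uncountable. Let $|\cdot|\ge\|\cdot\|$ be an equivalent uniformly Gâteaux smooth norm. For each $\gamma$ there is an integer $l$ such that

$$|e_\gamma|\le l\qquad\text{and}\qquad\min_\pm|x\pm e_\gamma|\le|x|+\frac1{2M}\quad\text{whenever }|x|\ge l.$$

One value of $l$ serves for a set $\Gamma$ of $\aleph_1$ indices. We identify $\Gamma$ with a subset of $[0,1]$.

Fix an integer $N\ge4lM$. For any $S\subset\Gamma$ with $N$ elements, choosing signs one at a time gives a vector

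$$(3.2)\qquad h_S=\sum_{\gamma\in S}\pm e_\gamma\qquad\text{with}\qquad\|h_S\|\le2l+\frac N{2M}\le\frac NM.$$

Define

$$\pi_i(h)=\sup\Big\{\sum_{\gamma\in S}|\langle e_\gamma^*,h\rangle|:\ S\subset\Gamma,\ |S|\le N,\ {\rm diam}\,S\le1/i\Big\}.$$

These seminorms are bounded by $N\|\cdot\|$. If $h$ is a finite combination of the vectors of the system and $i$ is large, each such $S$ meets the support of $h$ at most once, so $\pi_i(h)\le\|h\|$. By density,

$$(3.3)\qquad \limsup_i\pi_i(h)\le\|h\|\qquad(h\in Z).$$

Let $d$ be the infimum of the numbers $c\ge0$ such that $\pi_i\le q_i+c\|\cdot\|$ for all $i$, for some pointwise null sequence of seminorms $(q_i)$. Clearly $d\le N$. We claim that $d\ge M$.

Take such $c$ and $(q_i)$, and let $\eta>0$. Since $\Gamma$ is uncountable, there is an $i$ for which $q_i(e_\gamma)\le\eta$ for infinitely many $\gamma\in\Gamma$. Some $N$ of these indices form a set $S$ of diameter at most $1/i$. By (3.2),

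$$N\le\pi_i(h_S)\le N\eta+cN/M.$$

As $\eta$ is arbitrary, $c\ge M$, which proves the claim.

It remains to normalise the $\pi_i$. Choose a pointwise null sequence of seminorms $(\sigma_i)$ with $\pi_i\le\sigma_i+2d\|\cdot\|$, and put

$$p_i(h)=\frac1{2d}\,\inf\{\pi_i(u)+\sigma_i(u)+2d\|v\|:\ h=u+v\}.$$

Then $p_i$ is a seminorm, $p_i\le\|\cdot\|$, and (1) follows from (3.3) and $d\ge M$. For $h=u+v$ we have

$$\pi_i(h)\le\pi_i(u)+\sigma_i(v)+2d\|v\|\le\pi_i(u)+\sigma_i(u)+2d\|v\|+\sigma_i(h).$$

Hence $\pi_i\le2dp_i+\sigma_i$. If (2) failed, we would get $\pi_i\le(2dq_i+\sigma_i)+\frac23d\|\cdot\|$, contrary to the definition of $d$. ∎

**Theorem 3.5.** *Suppose that $X$ admits bounded projections $\Pi_n$ whose ranges are nonseparable UG-spaces and which satisfy $\Pi_nh\to0$ for every $h$. Then $X$ fails $(\Sigma)$. Consequently, for every infinite dimensional $Y$, some Lipschitz mapping $F\colon X\to Y$ is strongly compactly Lipschitzian at $0$ and has no compact fan as a strict prederivative there.*

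PROOF: The number $c=\sup_n\|\Pi_n\|$ is finite by uniform boundedness. Let $(p_j^{(l)})_j$ be given by Lemma 3.4 on $\Pi_lX$, with $M=l$. Define an array by

$$p_{n,i}(h)=c^{-1}\sup\{p_j^{(l)}(\Pi_lh):\ l\ge n,\ j\ge i\}.$$

Fix $h\ne0$ and $n$. For all but finitely many $l$ we have $c^{-1}\|\Pi_lh\|\le\|h\|/n$. Lemma 3.4(1), applied to the remaining $l\ge n$, then gives $\lim_ip_{n,i}(h)\le\|h\|/n$. So the array is small.

If $(\Sigma)$ held, we could choose $n$ with $c\varepsilon_n\le1/3$. On $\Pi_nX$ we would have $p_i^{(n)}\le cq_i+\frac13\|\cdot\|$ for all $i$, contradicting Lemma 3.4(2). By the first part of the proof of Proposition 3.3, the mapping which Lemma 3.2 associates with this array has the stated properties. ∎

**Corollary 3.6.** *Let $X$ be a Hilbert space, a space $L_p(\mu)$ with $1<p<\infty$, a space $c_0(\Gamma)$, or any UG-space whose density is not $\aleph_1$. Then assertion (i) of Proposition 3.3 holds for a Banach space $Y$ if and only if $X$ is separable or $Y$ is finite dimensional.*

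PROOF: If $X$ is separable, Theorem 2.3 applies. If $Y$ is finite dimensional, take $A(h)=k\|h\|B_Y$. For the converse we find the projections of Theorem 3.5 when $X$ is nonseparable. It is enough to find them on a complemented subspace.

For $\ell_p(\Gamma)$ with $1<p<\infty$, and for $c_0(\Gamma)$, split $\Gamma$ into a sequence of uncountable sets and take the coordinate projections. This includes Hilbert spaces. A nonseparable $L_p(\mu)$ contains a complemented copy of $\ell_p(\omega_1)$ or $\ell_2(\omega_1)$, by Maharam's theorem and Khintchine's inequality.

Let $X$ be a UG-space of density at least $\aleph_2$. By Theorem 1.6(2) we may suppose that its density is $\aleph_2$. Take $(P_\alpha)$ from Theorem 1.6(3). Since $P_\alpha\ne I$ for $\alpha<\omega_2$, continuity shows that $\Lambda=\{\alpha:P_{\alpha+1}\ne P_\alpha\}$ is cofinal in $\omega_2$. Choose infinite ordinals $\alpha_0<\alpha_1<\dots<\omega_2$ with each $\Lambda\cap[\alpha_{n-1},\alpha_n)$ uncountable, and put $\Pi_n=P_{\alpha_n}-P_{\alpha_{n-1}}$.

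Unit vectors taken from different spaces $(P_{\alpha+1}-P_\alpha)X$ are at distance at least $1$, so each $\Pi_nX$ is nonseparable. Continuity at $\sup_n\alpha_n$ gives $\Pi_nh\to0$. ∎

REMARKS.

(1) Some geometric hypothesis is needed in Theorem 3.5, since Theorem 2.3 applies to $\ell_1(\Gamma)$ for every $\Gamma$.

(2) The restriction on the density in Corollary 3.6 can be removed under the assumption $\mathfrak b>\aleph_1$, which says that any $\aleph_1$ functions from $\mathbb N$ to $\mathbb N$ are eventually dominated by a single one.

Indeed, let $X$ be a UG-space of density $\aleph_1$, and take $p_j^{(l)}$ from Lemma 3.4 on $X$ with $M=l$. For each $h$ in a dense set of cardinality $\aleph_1$, choose $g_h(l)$ so that $p_j^{(l)}(h)\le2\|h\|/l$ for $j\ge g_h(l)$. Let $g$ eventually dominate every $g_h$, and put

$$p_{n,i}=\sup\{p_j^{(l)}:l\ge n,\ j\ge i+g(l)\}.$$

Then $\lim_ip_{n,i}(h)\le2\|h\|/n$ on the dense set, and hence on $X$. Property $(\Sigma)$ would contradict Lemma 3.4(2), which is unaffected by dropping finitely many terms.

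We have not decided whether the restriction can be removed in ZFC alone, nor whether Theorem 2.4 holds for every separable $X$.
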